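\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newcommand{\pr}{\operatorname{pr}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{\underline{\bf Theorem}}
\newtheorem{cor}{\underline{\bf Corollary}}

\begin{document}

\begin{center}
{\LARGE\bf A short proof of the Ward--Carroll theorem\\[2mm] on tests of Hardy-Weinberg equilibrium}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
{\Large\bf Abstract}
\end{center}

\noindent
Ward and Carroll exhibited a sequence of genotype tables, far from Hardy-Weinberg equilibrium, for which the root-mean-square p-value tends to $0$ while the chi-square, log--likelihood-ratio and Hellinger p-values tend to $1$. We give a short proof whose only probabilistic input is the mean and variance of the binomial distribution. Jensen's inequality puts the three classic statistics on one scale. On that scale all three are at most $80/64$ for the observed table, and at least $81/64-o(1)$ for a typical simulated table. The proof also covers fully conditional p-values.

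\medskip\noindent
\underline{\bf Some Key Words}: Chi-square test; Exact tests; Hardy-Weinberg equilibrium; Hellinger affinity; p-value; R\'enyi divergence; Root-mean-square.

\medskip\noindent
\underline{\bf Short title}: The Ward--Carroll theorem

\section{Introduction}

The law of \citet{hardy} and \citet{weinberg} expresses the genotype proportions of a randomly mating population in terms of its allele proportions. Agreement with the law is usually assessed by a goodness-of-fit test, and when there are many alleles the p-value is found by simulation \citep{gt}. The choice of statistic then matters a great deal. \citet{wc} constructed a data set, with one common allele and a growing number of rare ones, on which the root-mean-square test and three classic tests reach opposite conclusions in the limit.

Here we give a simpler proof of their theorem. The original proof, which is the only one we know of, describes how a simulated sample occupies the rare alleles and genotypes, and then estimates the statistics one at a time. We replace the occupancy analysis by one second moment. We also treat the three classic statistics together, by using the same chain of inequalities in both directions. As a result, only the chi-square statistic is evaluated on the observed data, and only the Hellinger distance is estimated on the simulated data.

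Two ingredients come from earlier work. The idea that genotypes made of two rare alleles inflate the simulated classic statistics, and should be isolated in the Hellinger sum, is due to \citet{wc}. The chain of inequalities is the standard monotonicity of R\'enyi divergence in its order \citep[equations (5)--(7) and Theorem 3]{vh}; we include its one-line proof. Related failures of the classic tests in sparse multinomial models are illustrated by \citet{ptw} and reviewed by \citet{bw}.

Section \ref{setup} fixes notation, and Section \ref{tests} defines the statistics and p-values. The theorem is stated in Section \ref{analysis}, and Section \ref{remarks} compares the two proofs. Complete proofs are in the {\bf Supplementary Material} that follows the references.

\section{Hardy-Weinberg equilibrium: set-up and notation}\label{setup}

Consider a gene with alleles $\mathrm{A}_1,\dots,\mathrm{A}_{r+1}$. A sample of $n$ genotypes is a lower-triangular table of counts $N_{j,k}$, $1\le k\le j\le r+1$, where $N_{j,k}$ counts the genotype $\{\mathrm{A}_j,\mathrm{A}_k\}$. The allele counts and proportions are
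\begin{equation}\label{alleles}
N_j=\sum_{k\le j}N_{j,k}+\sum_{k\ge j}N_{k,j},\qquad \Theta_j=\frac{N_j}{2n}.
\end{equation}
The empirical genotype proportions, and those fitted under Hardy-Weinberg equilibrium, are
\begin{equation}\label{PQ}
P_{j,k}=N_{j,k}/n,\qquad Q_{j,k}=(2-\delta_{jk})\,\Theta_j\Theta_k,
\end{equation}
where $\delta_{jk}$ is the Kronecker delta. Both $P$ and $Q$ sum to $1$, and $Q_{j,k}>0$ whenever $P_{j,k}>0$. A sum without indices runs over the cells of the table. Lower-case letters such as $p$, $q$, $\theta$ and $x^2$ denote values for the observed data.

\section{Testing Hardy-Weinberg equilibrium}\label{tests}

\subsection{The statistics}

The three \emph{classic} statistics are Pearson's chi-square, the log--likelihood-ratio and the Hellinger distance:
\[
X^2=n\sum\frac{(P-Q)^2}{Q},\qquad
G^2=2n\sum P\log\frac PQ,\qquad
H^2=4n\sum\big(\sqrt P-\sqrt Q\big)^2 .
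\]
As usual, cells with $Q=0$ contribute nothing to $X^2$, and cells with $P=0$ contribute nothing to $G^2$. The root-mean-square statistic is
\[
F=\Big\{\frac{2}{(r+1)(r+2)}\sum(P-Q)^2\Big\}^{1/2}.
\]

\subsection{The p-values}

The p-value of a statistic $S$ with observed value $s$ is $\pr(S\ge s)$, where $S$ is computed from a simulated table, with $Q$ refitted to that table by \eqref{PQ}. For the \emph{plain} p-value, the simulated table consists of $n$ independent genotypes with distribution $q$. Equivalently, one draws $2n$ independent alleles with distribution $\theta$ and pairs them consecutively. For the \emph{fully conditional} p-value, one pairs the $2n$ observed alleles after permuting them uniformly at random \citep{gt}.

In practice, as in Algorithm 1 of \citet{wc}, one reports the fraction of $\ell$ simulations in which $S\ge s$. This fraction lies in $[0,1]$ and has mean $\pr(S\ge s)$. So if the p-value tends to $0$ or to $1$, the reported fraction has the same limit in probability, however $\ell\ge1$ varies with $r$.

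\section{An asymptotic analysis of the p-values}\label{analysis}

The \emph{Common Allele} data set of \citet{wc} has $n=3r$ genotypes: $r$ copies of $\{\mathrm{A}_1,\mathrm{A}_1\}$, and two copies of $\{\mathrm{A}_j,\mathrm{A}_1\}$ for each $2\le j\le r+1$. Thus $\theta_1=2/3$ for the common allele, and $\theta_j=1/n$ for each of the $r$ rare alleles. The genotype proportions are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Cell & Observed $p_{j,k}$ & Fitted $q_{j,k}$\\ \hline
$j=k=1$ & $1/3$ & $4/9$\\
$j\ge2,\ k=1$ & $2/(3r)$ & $4/(9r)$\\
$j\ge k\ge 2$ & $0$ & $(2-\delta_{jk})/(9r^2)$\\ \hline
\end{tabular}
\end{center}

\noindent
The cells in the last line are all empty, although the model assigns them one ninth of the sample. Of the four statistics, only $F$ detects the lack of fit.

\begin{theorem}[Ward and Carroll]\label{thm1}
For the Common Allele data set, as $r\to\infty$, the plain p-values of $X^2$, $G^2$ and $H^2$ tend to $1$, and the plain p-value of $F$ tends to $0$.
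\end{theorem}

Section \ref{proof1} contains the proof. It uses the simulation scheme only through three limits, which also hold when the allele counts are fixed. This gives the following result, which \citet{wc} observed numerically; see Section \ref{proof2}.

\begin{cor}\label{cor1}
Theorem \ref{thm1} also holds for the fully conditional p-values.
\end{cor}

\section{Concluding Remarks}\label{remarks}

Besides the law of large numbers, the original proof invokes three occupancy statements, each asserted with probability tending to $1$:
\begin{enumerate}
\item[(a)] no rare allele is drawn more than $\log r$ times;
\item[(b)] no genotype made of two rare alleles is drawn twice;
\item[(c)] at least $3r/4$ of the rare alleles are drawn at least twice.
\end{enumerate}
It then estimates the observed and simulated values of each of $F$, $X^2$ and $H^2$. The present proof needs none of (a)--(c), and makes one comparison for all the classic statistics.

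The simplification also closes some gaps in the arXiv version of that proof, which is the version we consulted. That version gives no argument for $G^2$. Moreover, (b) and (c) would have to be weakened: the probability of (b) tends to $e^{-1/9}$, as in the birthday problem, and the fraction of rare alleles drawn at least twice tends to $1-3e^{-2}\approx 0.59$.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}
{\LARGE\bf Supplementary Material}
\end{center}

\section{Proof of Theorem \ref{thm1}}\label{proof1}

We show that a simulated table is close to its fit in Euclidean distance, and yet overlaps that fit essentially only in the first column, which carries $8/9$ of the mass. Limits of random variables are in probability, as $r\to\infty$.

Put $V=\sum_{j\ge2}\Theta_j^2$. The simulated counts $N_{1,1}$, $N_1$ and $N_j$ ($j\ge2$) are binomial with parameters $(n,4/9)$, $(2n,2/3)$ and $(2n,1/n)$, respectively. For $j\ge 2$ the mean is $2$ and the variance is at most $2$, so $\E N_j^2\le6$ and $\E V\le 6r/(4n^2)=1/(2n)$. By the inequalities of Chebyshev and Markov,
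\begin{equation}\label{limits}
P_{1,1}\to 4/9,\qquad \Theta_1\to2/3,\qquad \sqrt n\,V\to0 .
\end{equation}

\begin{enumerate}
\item {\bf The statistic $F$ has limiting p-value $0$.}
By \eqref{alleles} and \eqref{PQ}, row $j$ of $P$ and row $j$ of $Q$ each sum to at most $2\Theta_j$, so $\sum_{k\le j}|P_{j,k}-Q_{j,k}|\le4\Theta_j$. Hence
\[
\sum(P-Q)^2\le (P_{1,1}-\Theta_1^2)^2+16V\to0 .
\]
For the observed table, $\sum(p-q)^2\ge(p_{1,1}-q_{1,1})^2=1/81$. Therefore $\pr(F\ge f)\to0$.

\item {\bf The statistics $X^2$, $G^2$ and $H^2$ have limiting p-value $1$.}
Let $B=\sum\sqrt{PQ}>0$ be the Hellinger affinity. Expanding the squares gives $B=1-H^2/(8n)$ and $\sum P^2/Q=1+X^2/n$. By Jensen's inequality for the logarithm, with sums over the cells where $P>0$,
\[
-2\log\sum P\sqrt{Q/P}\ \le\ \sum P\log(P/Q)\ \le\ \log\sum P\,(P/Q).
\]
Exponentiating, we have for every table
\begin{equation}\label{chain}
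B^{-2}=\Big(1-\frac{H^2}{8n}\Big)^{-2}\ \le\ \exp\Big(\frac{G^2}{2n}\Big)\ \le\ 1+\frac{X^2}{n}.
\end{equation}
Each of the three terms is a strictly increasing function of its statistic. For the observed table, the \emph{largest} term is
\[
1+\frac{x^2}{n}=\sum\frac{p^2}{q}=\frac14+r\cdot\frac1r=\frac54 .
\]
It therefore suffices to show that, for the simulated table, the \emph{smallest} term $B^{-2}$ exceeds $5/4$ with probability tending to $1$.

In the cells with $k\ge2$, use $\sqrt{Q_{j,k}}\le\Theta_j+\Theta_k$ and $\sqrt{P_{j,k}}\le N_{j,k}/\sqrt n$; the latter holds because $N_{j,k}$ is a nonnegative integer. Collecting the coefficient of each $\Theta_j$ and using \eqref{alleles},
\[
\sum_{j\ge k\ge2}\sqrt{P_{j,k}Q_{j,k}}
\le\frac1{\sqrt n}\sum_{j\ge k\ge2}N_{j,k}(\Theta_j+\Theta_k)
\le\frac1{\sqrt n}\sum_{j\ge2}N_j\Theta_j=2\sqrt n\,V .
\]
In the column $k=1$, use $\sqrt{PQ}\le(P+Q)/2$. The totals of $P$ and $Q$ in that column are $2\Theta_1-P_{1,1}$ and $2\Theta_1-\Theta_1^2$. By \eqref{limits},
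\[
B\ \le\ 2\Theta_1-\frac{P_{1,1}+\Theta_1^2}{2}+2\sqrt n\,V\ \to\ \frac89 .
\]
Since $(9/8)^2=81/64>80/64=5/4$, we conclude that $\pr(B^{-2}>5/4)\to1$. \hfill$\square$
\end{enumerate}

\section{Proof of Corollary \ref{cor1}}\label{proof2}

Steps 1 and 2 use nothing about the simulation except \eqref{limits}, so we need only check those limits. Permuting the alleles leaves $\Theta_1=2/3$ and $V=1/(3n)$ fixed. The proportion $P_{1,1}$ is the average of $n$ indicators, one for each pair, of the event that both alleles in the pair are $\mathrm{A}_1$. Each indicator has mean $\binom{4r}{2}/\binom{6r}{2}\to4/9$, and the product of two distinct indicators has mean $\binom{4r}{4}/\binom{6r}{4}\to(4/9)^2$. So the mean of $P_{1,1}$ tends to $4/9$ and its variance tends to $0$, whence $P_{1,1}\to4/9$. \hfill$\square$

\end{document}
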